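# STATIONARY NASH EQUILIBRIA IN ERGODIC CYCLIC AND STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

A finite two-person mean payoff game with an ergodic transition structure is shown to have an ε-equilibrium in mixed stationary strategies, for arbitrary payoffs and every ε > 0. The equilibrium payoffs can be made independent of the initial position, and this property characterizes ergodicity. Exact stationary equilibria can fail to exist on a deterministic ergodic graph, but they exist in the ergodic extension of every bimatrix game.

## 1. Introduction.

We study stationary equilibria in dynamic conflicts with finitely many positions, time-averaged payoffs, and interests that need not be opposed. Gurvich, Karzanov and Khachiyan /1/ reduced zero-sum cyclic games to a canonical form by potential transformations. They called a graph ergodic if the price of every such game on it is independent of the initial position. They also gave a non-zero-sum game, on the complete bipartite 3×3 graph, with no equilibrium in pure stationary strategies.

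Does randomization restore equilibrium, and does the canonical form survive? We answer both questions for ergodic graphs. The positive results also allow chance and simultaneous moves, so we work in that setting.

A *game form* has a set $V$ of $N$ positions and $n\ge 2$ players. At a position $v$, each player $i$ chooses one of at most $k$ actions. The profile $a=(a_1,\dots,a_n)$ leads to the position $u$ with probability $\pi(u\mid v,a)$. Let $\gamma$ be the smallest non-zero transition probability. A *game* is obtained by specifying payoffs $c_i(v,a)$, which we normalize to lie in $[0,1]$.

The form has *perfect information* if at each position at most one player has a choice. A *cyclic game* is a game between two players, White and Black, with perfect information and deterministic transitions. Its actions are the edges of a digraph.

A *stationary strategy* $s_i$ assigns to each position a probability distribution on the actions of player $i$. The functions $c_i$ and $\pi$ are extended multilinearly to such distributions, and $s_{-i}$ denotes the strategies of the other players. Write $\bar c_i^{\,T}(\cdot,v)$ for the expected average payoff over the first $T$ moves from $v$. For a stationary profile $s$, it has a limit $\bar c_i(s,v)$ as $T\to\infty$. We call $s$ an *ε-equilibrium at $v$* if

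$$\limsup_{T\to\infty}\bar c_i^{\,T}(\sigma_i,s_{-i},v)\le \bar c_i(s,v)+\varepsilon$$

for every player $i$ and every strategy $\sigma_i$, stationary or not. For $\varepsilon=0$ the equilibrium is *exact*.

A non-empty set $X\subseteq V$ is called

- *closed* if no action profile can lead out of it;
- a *trap for player $i$* if at each $v\in X$ the other players have actions that keep the play in $X$ with probability 1, whatever $i$ does;
- *invariant* if at each $v\in X$ some action profile keeps the play in $X$ with probability 1.

Our main hypothesis concerns only the supports of the transitions:

$$X_1\cap\dots\cap X_n\ne\varnothing\quad\text{whenever each } X_i \text{ is a trap for player } i. \tag{1}$$

A potential $h_i:V\to\mathbb R$ transforms the payoff of player $i$ into

$$c_i'(v,a)=c_i(v,a)+\sum_u\pi(u\mid v,a)h_i(u)-h_i(v).$$

This changes the expected total payoff over any number of moves by at most $2\|h_i\|_\infty$. For a given stationary profile $s$, put

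$$\operatorname{ext}(c_i',v)=\max_{a_i}c_i'(v,a_i,s_{-i}).$$

**Theorem 1.** Let a game form satisfy (1). For arbitrary payoffs in $[0,1]$ and every $\varepsilon\in(0,1]$, there exist a stationary profile $s$, numbers $p_i$ and potentials $h_i$ such that:

a) $\operatorname{ext}(c_i',v)=p_i$ for all $i$ and $v$;

b) $\bar c_i(s,v)$ does not depend on $v$ and is at least $p_i-\varepsilon$;

c) every action has probability at least $\Lambda^{-D}$, where $\Lambda=4k^2N/(\gamma\varepsilon)$. Here $D=2N$ for a form with perfect information, and $D=Nn^N$ in general.

Thus one profile puts the problems of all the players into canonical form at once. By a), no strategy gives player $i$ an expected average above $p_i+2\|h_i\|_\infty/T$ in $T$ moves. Together with b), this gives the following.

**Corollary.** The profile $s$ is an ε-equilibrium at every position. It is also a $2\varepsilon$-equilibrium of the $T$-move game, at every position, for all sufficiently large $T$.

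For two players, hypothesis (1) is precisely ergodicity, and Theorem 1 has a converse.

**Theorem 2.** For a two-person game form the following are equivalent:

a) the form is *ergodic*, i.e., every zero-sum mean payoff game on it has a value independent of the initial position;

b) every trap for White meets every trap for Black;

c) for all payoffs and every $\varepsilon>0$, there is a stationary profile that is an ε-equilibrium at every position and whose payoffs do not depend on the initial position.

The number ε cannot be removed from these statements without a stronger hypothesis.

**Theorem 3.** 1. Suppose that every trap, for any player, meets every invariant set. Then for all payoffs there is a stationary profile satisfying a) and b) of Theorem 1 with $\varepsilon=0$. It is an exact equilibrium at every position.

2. There is a cyclic game on an ergodic graph with eight positions that has no exact equilibrium in mixed stationary strategies at any initial position. Only two positions of each player offer a choice. The non-existence persists under all sufficiently small changes of the payoffs.

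The equivalence of a) and b) in Theorem 2 is known. It is noted for cyclic games in /1/ and developed in general by Akian, Gaubert and Hochart /2, 3/. Canonical forms of zero-sum stochastic games are treated in /4/. The new assertion is that a) implies c). It is a counterpart of Gurvich's theorem /5/ that a finite two-person game form which is solvable in pure strategies for all zero-sum payoffs is so solvable for all payoffs. The direct analogue of that theorem for cyclic games is false /1, 6/.

Rogers /7/, Sobel /8/ and Federgruen /9/ obtained stationary equilibria under recurrence conditions. The best known of these requires every stationary profile to have a single recurrent class. For a cyclic game, it forbids two disjoint cycles. Part 1 of Theorem 3 is a modest extension of this result by the same vanishing-discount method. Part 2 shows that no method yielding exact equilibria can reach all ergodic graphs. It also contradicts the assertion in /10/ that every mean payoff game with perfect information has a stationary equilibrium.

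With history-dependent strategies, equilibria exist in all games with perfect information /11/, and ε-equilibria exist in all two-person games /12/. The point of Theorem 1 is that on an ergodic form the players need no memory.

We add three comments before turning to the proofs.

1. The ergodic extension of a bimatrix game is the cyclic game on the corresponding complete bipartite graph. A trap for one player contains all the positions of the other, so it meets every cycle. Part 1 of Theorem 3 therefore applies. In particular, the 3×3 game of /1/ has an exact equilibrium in mixed stationary strategies.

2. The proof of Theorem 1 replaces best replies by smoothed replies, as in quantal response equilibrium /13/. Trembles graded by their cost also occur in /12/. Finding a trap among the positions of low potential is the zero-sum argument of /2, 3/. The additional observation is that each player's potential bounds his own probabilities from below, and these probabilities in turn bound the potentials of the other players. Condition (1) supplies a position at which this mutual estimate can begin.

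3. We do not settle the non-ergodic case. Theorem 2 shows only that equilibrium payoffs must then sometimes depend on the initial position. With chance moves, a non-ergodic two-person game with perfect information may have no stationary ε-equilibrium /14/. We leave open whether this can happen in a cyclic game with a prescribed initial position. For $n\ge3$, we claim only that (1) is sufficient.

## 2. An auxiliary fixed-point problem.

Fix a closed set $C$, a discount factor $\beta\in(0,1)$, and a stationary profile $s$ on $C$. Let $H_i$ be the optimal discounted payoff of player $i$ against $s_{-i}$. It is the unique solution of

$$H_i(v)=\max_{a_i}Q_i(v,a_i),\qquad Q_i(v,a_i)=c_i(v,a_i,s_{-i})+\beta\sum_u\pi(u\mid v,a_i,s_{-i})H_i(u). \tag{2}$$

By the contraction principle, $H_i$ depends continuously on $s$, and $0\le H_i\le 1/(1-\beta)$. Define the *height* of a position and the *regret* of an action by

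$$w_i(v)=1+H_i(v)-\min_C H_i,\qquad r_i(v,a_i)=H_i(v)-Q_i(v,a_i).$$

Put $\kappa=k$ if the form has perfect information, and $\kappa=k^{n-1}$ otherwise.

**Lemma 1.** For all $i$, $v\in C$ and $a_i$,

$$0\le r_i(v,a_i)\le w_i(v),\qquad \sum_u\pi(u\mid v,a_i,s_{-i})w_i(u)\le w_i(v)+1\le 2w_i(v). \tag{3}$$

Moreover, $C$ contains a trap for player $i$ on which $w_i\le(2\kappa/\gamma)^{N-1}$.

*Proof.* Since $Q_i\ge\beta\min H_i$ and $(1-\beta)\min H_i\le1$, we have $r_i\le H_i(v)-\beta\min H_i\le w_i(v)$.

Let $E=\sum_u\pi(u\mid v,a_i,s_{-i})H_i(u)$. Then $\beta E\le H_i(v)$ by (2), and $(1-\beta)E\le1$. Hence $E\le H_i(v)+1$, which completes the proof of (3).

At each position, select a most probable action of every player other than $i$. The selected combination has probability at least $1/\kappa$. Suppose that, together with some action $a_i$, it can lead from $v$ to $u$. Then (3) gives

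$$w_i(u)\le(2\kappa/\gamma)\,w_i(v).$$

Start at a position with $w_i=1$, and take all positions reachable when the others use the selected actions and $i$ acts freely. They form a trap for $i$, and each is reached in at most $N-1$ moves. The lemma is proved.

From now until the end of this section, assume that (1) holds and that $C$ is a minimal closed set. Every position of $C$ is then reachable from every other. So if $s$ gives positive probability to all actions, its transition matrix $P$ on $C$ is irreducible. Its stationary distribution $f$ is unique and depends continuously on $s$.

**Lemma 2.** For such a profile, any player $i$ and any $v,u\in C$,

$$f(v)P(v,u)\,[w_i(u)-w_i(v)]\le1. \tag{4}$$

*Proof.* We may assume that $w_i(u)>w_i(v)=t$. Averaging (3) over $a_i$ gives $Pw_i\le w_i+1$. Hence the function $z=\min\{w_i,t\}$ satisfies $Pz\le z+1$ everywhere. At $v$ we have the sharper estimate

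$$(Pz)(v)\le(Pw_i)(v)-P(v,u)[w_i(u)-t]\le z(v)+1-P(v,u)[w_i(u)-t].$$

Sum these inequalities with the weights $f$. Since $\sum_x f(x)(Pz-z)(x)=0$, we obtain (4).

We now choose the profile. Put $\tau=\varepsilon/(kN)$, so that $\tau\le 1$ and $\Lambda=4k/(\gamma\tau)$. Consider the equations

$$s_i(v,a_i)=\frac{\omega_i(v,a_i)}{\sum_b\omega_i(v,b)},\qquad \omega_i(v,a_i)=\frac1{1+f(v)\,r_i(v,a_i)/\tau}. \tag{5}$$

A costly action receives a small probability, but less so at a position that is seldom visited.

All the weights $\omega_i$ are at most 1, and an action of zero regret has weight 1. Thus the denominator in the first equation lies between 1 and $k$. Since $r_i\le1/(1-\beta)$, the right-hand side of that equation is at least

$$\eta=k^{-1}\Big[1+\frac1{(1-\beta)\tau}\Big]^{-1}.$$

It therefore defines a continuous map into itself of the non-empty compact convex set of profiles with all probabilities at least $\eta$. By Brouwer's theorem, (5) has a solution.

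At a solution we have $s_i\le\omega_i$ and $f r_i\omega_i\le\tau$. Consequently the average regret is small:

$$\sum_{v\in C}f(v)\sum_{a_i}s_i(v,a_i)\,r_i(v,a_i)\le Nk\tau=\varepsilon. \tag{6}$$

Also, (3) and (5) show that if $w_i(v)\le M$, then

$$s_i(v,a_i)\ge\frac1{k(1+f(v)M/\tau)}\ge\frac{\tau}{2kM}\quad\text{for all }a_i. \tag{7}$$

The bound $\eta$ tends to zero as $\beta\to1$. The next lemma shows that the solutions of (5) nevertheless stay away from the boundary.

**Lemma 3.** For every $\beta\in(0,1)$, every solution of (5) satisfies $w_i(v)\le\Lambda^{D-2}$ for all $i$ and all $v\in C$.

*Proof.* Call $v$ *$M$-low* if $w_i(v)\le M$ for all players $i$. By (1), the $n$ traps given by Lemma 1 have a common position $v^*$. It is $M_0$-low with $M_0=(2\kappa/\gamma)^{N-1}$. Every position of $C$ can be reached from $v^*$ in at most $N-1$ moves.

It remains to estimate the effect of one move. Let $v$ be $M$-low, and let $\pi(u\mid v,a)>0$ for some profile $a$. Two cases are considered.

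*Case 1. Arbitrary forms.* Fix $i$. By (7), the other players choose $a_{-i}$ with probability at least $(\tau/(2kM))^{n-1}$. Applying (3) to the action $a_i$ gives

$$w_i(u)\le\frac{2M}{\gamma}\Big(\frac{2kM}{\tau}\Big)^{n-1}\le(\Lambda M)^n.$$

Write $M=\Lambda^m$. One move replaces $m$ by $n(m+1)$, so it multiplies $m+2$ by at most $n$. We have $M_0\le\Lambda^{n(N-1)}$, so we can start with $m+2\le nN$. After at most $N-1$ moves, $m+2\le Nn^N$, as required.

*Case 2. Perfect information.* At most one player has a choice at $v$. We show that $u$ is $\Lambda M$-low.

If $f(v)M\le\tau$, the first inequality in (7) gives $P(v,u)\ge\gamma/(2k)$.  Since $(Pw_i)(v)\le 2M$, we obtain, for every $i$,

$$w_i(u)\le4kM/\gamma\le\Lambda M.$$

If $f(v)M>\tau$, the same inequality gives $f(v)P(v,u)\ge\gamma\tau/(2kM)$. By Lemma 2, for every $i$,

$$w_i(u)\le M+\frac{2kM}{\gamma\tau}\le\Lambda M.$$

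Here $M_0\le\Lambda^{N-1}$. Thus every position of $C$ is $\Lambda^{2N-2}$-low. This proves the lemma.

## 3. Proofs of the theorems and a cyclic game with no stationary equilibrium.

*Proof of Theorem 1.* Choose a minimal closed set $C$. For each $\beta$, take a solution of (5) and put

$$h_i=H_i-\min_C H_i,\qquad p_i=(1-\beta)\min_C H_i\in[0,1].$$

Equation (2) becomes

$$h_i(v)+p_i=\max_{a_i}\Big[c_i(v,a_i,s_{-i})+\beta\sum_u\pi(u\mid v,a_i,s_{-i})h_i(u)\Big]. \tag{8}$$

By Lemma 3, the potentials $h_i$ are bounded independently of $\beta$. By (7), all probabilities are at least $\Lambda^{-D}$. Let $\beta\to1$ along a sequence for which $s$, $f$, $h_i$ and $p_i$ converge, and keep the same notation for the limits.

Equation (8) gives a) on $C$. The limiting profile is irreducible on $C$ and has stationary distribution $f$. The regrets converge to $p_i-c_i'(v,a_i,s_{-i})$. Potentials cancel on averaging with respect to $f$, so (6) yields

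$$\sum_{v\in C}f(v)c_i(v,s)=\sum_{v\in C}f(v)c_i'(v,s)\ge p_i-\varepsilon.$$

This is b) on $C$.

Outside $C$, let every player choose uniformly among his actions. Then c) holds everywhere. We claim that no single player can now prevent the play from entering $C$.

Fix $i$ and put $C_0=C$. Obtain $C_{t+1}$ from $C_t$ by adding each position at which every action of $i$, played against $s_{-i}$, leads to $C_t$ with positive probability. Suppose that this process stops with a non-empty complement $S$. At each position of $S$, player $i$ then has an action that keeps the play in $S$ whatever the others do. Hence $S$ is a trap for every $j\ne i$. But $C$ is a trap for $i$ and is disjoint from $S$, contrary to (1).

It follows that $C$ is entered within $N$ moves with probability at least some $\theta>0$, uniformly over initial positions and strategies of player $i$. In particular, under $s$ the play enters $C$ almost surely. So b) holds on all of $V$.

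To extend the potential, keep its values on $C$ fixed. On functions defined on $V\setminus C$, consider the operator

$$(Fh)(v)=\max_{a_i}\Big[c_i(v,a_i,s_{-i})-p_i+\sum_u\pi(u\mid v,a_i,s_{-i})h(u)\Big].$$

The function $F^Nh$ is the value of an $N$-move control problem that stops on entering $C$. The terminal payoff $h$ on $V\setminus C$ is received with probability at most $1-\theta$. Hence $F^N$ is a contraction in the maximum norm, and $F$ has a fixed point. This fixed point extends $h_i$ so that a) holds everywhere. Theorem 1 is proved.

*Proof of Theorem 2.* Theorem 1 and its corollary show that b) implies c).

Assume c), and let $c_2=1-c_1$. Let $g$ be White's payoff under the profile supplied by c). From every position, Black's strategy keeps the upper limit of White's expected average at or below $g+\varepsilon$. White's strategy keeps its lower limit at or above $g-\varepsilon$. Since $\varepsilon$ is arbitrary, the value exists and is independent of the position. So c) implies a).

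Finally, suppose that a trap $X_1$ for White is disjoint from a trap $X_2$ for Black. Let White receive 1 at the positions of $X_2$ and 0 elsewhere, in a zero-sum game. White can keep the play in $X_2$, so the value there is 1. Black can keep it in $X_1$, so the value there is 0. Hence a) implies b).

*Proof of Theorem 3, part 1.* We use Fink's theorem /15/: every finite discounted stochastic game has a stationary profile that is an exact equilibrium at all positions. Take such a profile $s$ for the factor $\beta$, and use the notation of Section 2 with $C=V$. In addition to (2), we now have

$$H_i=c_i(\cdot,s)+\beta PH_i. \tag{9}$$

Put $L=(2k^n/\gamma)^{N-1}$. By Lemma 1, there is a trap for $i$ on which $w_i\le L$.

Let $z_i=1+\max H_i-H_i$. From (9) we get $H_i\le1+PH_i$, and therefore $Pz_i\le z_i+1\le2z_i$. At each position select a most probable action profile; it has probability at least $k^{-n}$. Start where $z_i=1$ and follow the selected profiles. As in Lemma 1, the reachable positions form an invariant set on which $z_i\le L$.

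By hypothesis, the trap and the invariant set have a common position $v$. Hence

$$\max H_i-\min H_i=w_i(v)+z_i(v)-2\le2L,$$

independently of $\beta$. We can therefore pass to a limit as $\beta\to1$ in (8) and (9). This gives

$$\operatorname{ext}(c_i',v)=c_i'(v,s)=p_i\quad\text{for all } i \text{ and } v.$$

Thus $\bar c_i(s,v)=p_i$, and part 1 follows.

*Proof of Theorem 3, part 2.* White moves at $W_1,W_2$ and Black at $B_1,B_2$. The four remaining positions $S_1,S_2,L_1,L_2$ have one outgoing edge each.

- At $W_i$, White either *stays*, $W_i\to B_i$, or *switches*, $W_i\to S_i\to B_{3-i}$.
- At $B_i$, Black takes either the *short* route $B_i\to W_i$ or the *long* route $B_i\to L_i\to W_i$.

The payoffs are given in the table and are zero on all other edges. Division by 8 would bring them into $[0,1]$.

| Edge | $W_1S_1$ | $W_2S_2$ | $B_1W_1$ | $B_1L_1$ | $B_2W_2$ | $B_2L_2$ |
|---|---|---|---|---|---|---|
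| White | 1 | 1 | 0 | 6 | 4 | 0 |
| Black | 0 | 0 | 6 | 8 | 0 | 1 |

Every trap contains a cycle, and hence contains $W_1$ or $W_2$. A trap for White then contains both $B_1$ and $B_2$, and so both $W_1$ and $W_2$. By Theorem 2, the graph is ergodic.

Let $x_i$ be the probability of switching at $W_i$, and $y_i$ the probability of the long route at $B_i$. If the play remains for ever in the block $\{W_i,B_i,L_i\}$, White's mean payoff $m_i$ and Black's mean payoff $b_i$ are

$$m_1=\frac{6y_1}{2+y_1},\quad b_1=\frac{6+2y_1}{2+y_1},\qquad m_2=\frac{4(1-y_2)}{2+y_2},\quad b_2=\frac{y_2}{2+y_2}.$$

From any initial position, White can obtain either $m_1$ or $m_2$ by a pure stationary strategy. Suppose that $(x,y)$ is an exact equilibrium at some position. Two cases are possible.

*Case 1.* $x_1x_2=0$. The play is almost surely absorbed in one block, and that block does not depend on $y$. The function $b_1$ is strictly decreasing, and $b_2$ is strictly increasing. So Black must use $y_1=0$ if it is the first block, and $y_2=1$ if it is the second. In either event White receives 0.

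By always switching, however, White receives at least 1 in every four moves. This is a contradiction.

*Case 2.* $x_1,x_2>0$. Divide the play into rounds between successive visits to $\{W_1,W_2\}$. The limiting proportion of rounds passing through $B_i$ is $q_i=x_{3-i}/(x_1+x_2)>0$. The proportion containing a switch is $\rho=q_1x_1+q_2x_2>0$. These numbers do not depend on $y$.

The mean length of a round is $\ell=\rho+q_1(2+y_1)+q_2(2+y_2)$, and the mean payoffs are

$$g_W=\frac{\rho+q_1(2+y_1)m_1+q_2(2+y_2)m_2}{\ell},\qquad g_B=\frac{q_1(6+2y_1)+q_2y_2}{\ell}. \tag{10}$$

Differentiation gives

$$\frac{\partial g_B}{\partial y_1}=\frac{q_1(2-g_B)}{\ell},\qquad \frac{\partial g_B}{\partial y_2}=\frac{q_2(1-g_B)}{\ell}. \tag{11}$$

If $g_B<2$, Black's optimality forces $y_1=1$, and then $m_1=2$. Otherwise $g_B>1$, which forces $y_2=0$, and then $m_2=2$. In both cases $\max\{m_1,m_2\}>1$.

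By (10), $g_W$ is a weighted average of $1$, $m_1$ and $m_2$, with positive weight on $1$. Hence $g_W<\max\{m_1,m_2\}$, and White has a profitable deviation. This is again a contradiction.

Now perturb the payoffs slightly. In Case 1, the functions $b_i$ remain strictly monotone, and White's payoff stays near 0 while her deviation yields at least nearly $1/4$. In Case 2, the thresholds in (11) stay near 2 and 1, so one of the $m_i$ is near 2. The extra move of a switch still contributes about 1 to the weighted average. Both contradictions therefore persist. Theorem 3 is proved.

The example also shows why small probabilities appear in Theorem 1. Take $x_1=x_2=\delta\in(0,1]$, $y_1=1$ and $y_2=0$. Then $\ell=5/2+\delta$ and $g_B=4/\ell$, which lies between 1 and 2. Since $g_B$ is a ratio of affine functions of $y$, (11) shows that Black's reply is optimal. White receives $2-\delta/\ell$ and cannot obtain more than 2. So this profile is a $(2\delta/5)$-equilibrium, whereas its limit as $\delta\to0$ falls under Case 1. White's rare switches cost her almost nothing, yet they determine what Black does in both blocks.
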